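# THE NUMBER OF CYCLES IN THE NESTED DECOMPOSITION OF A LINEAR PROGRAM WITH SMALL STAGES

Claude

*Autonomous unpublished manuscript*

The multistage form of the Dantzig–Wolfe principle sends prices down a chain of $T$ stages, sends proposals back up, and keeps every proposal. We ask how many such cycles may be needed when each stage has only a fixed number of variables. For bounded stages and a feasible start, the worst case is $2^{\Theta(T)}$. The lower bound comes from programs with $3n+4$ stages, three connecting rows between neighboring stages, and coefficients of $O(n)$ digits. In these programs, however ties are broken, the objective after $k$ cycles is within $0.01$ of $k$ for every $k\le 2^n$. Even a fixed fraction of the optimum therefore takes exponentially long to reach. With one connecting row between neighbors, by contrast, the number of cycles is polynomial in the length of the data and the logarithm of a bound on the prices. The results apply equally to nested Benders decomposition of the dual program with full forward and backward passes. The case of two connecting rows is left open.

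---

A WARNING accompanies the treatment of multistage systems by DANTZIG AND WOLFE.¹ They expect that much "jockeying" between the stages may occur, and they suggest a procedure that sweeps alternately down and up the chain. How much jockeying does that procedure allow? To separate the effect of nesting from the difficulty of the individual stages, let each stage be of fixed size. Two such stages are reconciled in a bounded number of cycles, so any growth in the count is due to the length of the chain.

We show that the growth can be exponential and can be no worse. The example has a simple description in terms of managers. Each manager in a line passes on a requirement received from below in two installments, so that $n$ managers could divide one requirement into $2^n$. A full sweep ordinarily prevents this, because fresh information arrives from below and overtakes the second installment. Indeed we prove that, with a single bounded price between neighbors, the procedure always finishes quickly. Two further prices change the situation. A manager who still owes an installment can then quote prices at which all lower stages return proposals that are highly profitable for the moment and useless ever after. Keeping those proposals does not help.

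Nested decomposition was developed by GLASSEY and by HO AND MANNE,² and its dual form by BIRGE and by PEREIRA AND PINTO.³ The closest quantitative results are those of LAN and of ZHANG AND SUN.⁴ For a fixed number of connecting rows, their bounds are polynomial in $T$, in the magnitude of the data, and in the reciprocal of a tolerance. Dimension-free bounds in terms of a tolerance have also appeared.⁵ Such bounds do not decide whether the count is polynomial in the *length* of the data. The lower bounds known to us, including those of Zhang and Sun, place the difficulty within stages that are large or nonlinear. For two stages and one row, a polynomial bound was obtained by MEHLHORN AND ZIEGELMANN in the setting of shortest paths, and our argument for one row is in the spirit of RADZIK's analysis of Newton's method.⁶

Two ingredients of the example are borrowed. Cuts that are informative only near the point where they are generated come from NEMIROVSKI's example for Kelley's method.⁷ The construction of a polygon with $2^n$ sides from $n$ folds is due to BEN-TAL AND NEMIROVSKI, and the version for a parabola is essentially YAROTSKY's.⁸

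> ¹ G. B. Dantzig and P. Wolfe, "Decomposition Principle for Linear Programs," *Opns. Res.* **8**, 101 (1960).
>
> ² C. R. Glassey, *Management Sci.* **20**, 282 (1973); J. K. Ho and A. S. Manne, *Math. Programming* **6**, 121 (1974).
>
> ³ J. R. Birge, *Opns. Res.* **33**, 989 (1985); M. V. F. Pereira and L. M. V. G. Pinto, *Math. Programming* **52**, 359 (1991).
>
> ⁴ G. Lan, "Complexity of Stochastic Dual Dynamic Programming," *Math. Programming* **191**, 717 (2022); S. Zhang and X. A. Sun, arXiv:1912.13278 and arXiv:2010.06759.
>
> ⁵ P. Barros, V. Guigues, J. Liang, and R. Monteiro, "Dimension-Free Complexity Guarantees for Dual Dynamic Programming," arXiv:2606.10203.
>
> ⁶ K. Mehlhorn and M. Ziegelmann, "Resource Constrained Shortest Paths," *Proc. ESA* (2000); T. Radzik, "Newton's Method for Fractional Combinatorial Optimization," *Proc. FOCS* (1992).
>
> ⁷ See J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Chap. XV (1993).
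>
> ⁸ A. Ben-Tal and A. Nemirovski, *Math. Opns. Res.* **26**, 193 (2001); D. Yarotsky, *Neural Networks* **94**, 103 (2017).

## THE NESTED PROCEDURE

CONSIDER the program

$$\text{Max}\ \sum_{t=1}^T c_tX_t,\qquad X_t\in L_t,\qquad \bar A_tX_t=A_{t+1}X_{t+1}\quad(t<T),\tag{1}$$

where $L_t=\{X\ge0: B_tX=e_t\}$. The last equations in (1) are the *connecting rows*. This is the multistage system of Dantzig and Wolfe, with the rows private to a stage written separately and with a profit allowed at every stage. Let $z^*$ be the optimal value.

*Starting Assumption:* Every $L_t$ is bounded, and a feasible solution of (1) is given.

A *proposal* of stage $t<T$ is a pair $(P,g)=(\bar A_tX_t,\ \sum_{r\le t}c_rX_r)$, where $X_1,\dots,X_t$ satisfy all constraints of (1) that involve no later stage. The proposals form a polytope $C_t$. Those made so far form *pool* $t$, which initially holds the one proposal defined by the given solution.

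At a price vector $\pi$ for its output, the restricted problem of stage $t$ is

$$\text{Max}\ \ c_tX+\pi\bar A_tX+\sum\lambda_ig_i,\qquad A_tX=\sum\lambda_iP_i,\quad\sum\lambda_i=1,\quad\lambda\ge0,\quad X\in L_t,\tag{2}$$

where $(P_i,g_i)$ runs over pool $t-1$. The terms in $\pi$ are absent for $t=T$. The weights and connecting rows are absent for $t=1$. A *cycle* has two parts, which correspond to steps 1–7 of the original procedure.

PART I (*descent*): For $t=T,\dots,2$, solve (2) at $\pi=\pi_t$ and let $\pi_{t-1}$ be optimal multipliers of its connecting rows.

PART II (*ascent*): For $t=1,\dots,T-1$, solve (2) at $\pi=\pi_t$ with the enlarged pool $t-1$, and add the resulting proposal to pool $t$.

Arithmetic is exact and nothing is discarded. Any optimal solution and any optimal multipliers may be chosen. We write $z$ for the current value of the restricted problem of stage $T$, so that $z\le z^*$.

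It is convenient to work with prices. Identify a proposal with the affine function $h(\pi)=g+\pi P$, called a *cut*, and let $M_t$ be the maximum of the cuts in pool $t$. Put

$$F_t(\pi,\pi')=\max_{X\in L_t}\,(c_tX+\pi\bar A_tX-\pi'A_tX).\tag{3}$$

By duality the value of (2) is

$$\varphi_t(\pi)=\min_{\pi'}\,[F_t(\pi,\pi')+M_{t-1}(\pi')],\qquad \varphi_1=F_1.\tag{4}$$

In the descent, $\pi_{t-1}$ is a minimizer in (4) at $\pi=\pi_t$. In the ascent, the new cut *supports* the updated $\varphi_t$ at $\pi_t$: it is nowhere greater and is equal there. In this form the procedure is nested Benders decomposition, or dual dynamic programming, with the prices as states.

Let $V_t(\pi)$ be the maximum of $g+\pi P$ over $C_t$. Let $W_t(\pi)$ be the greatest profit of stages $t+1,\dots,T$ when they buy their input at price $\pi$. Old proposals remain attainable in (2), so $M_t\le\varphi_t\le V_t$. Using the pools as they stand during the descent, define

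$$\eta_t=\varphi_t(\pi_t)-M_t(\pi_t)\ge0,\qquad U=\eta_1+\dots+\eta_{T-1}.$$

At the prices of the descent, $\sum_{r\le t}F_r=M_t(\pi_t)+\sum_{r\le t}\eta_r$ and $\sum_{r\le T}F_r=z+U$. Weak duality gives $V_t(\pi_t)\le\sum_{r\le t}F_r$ and $W_t(\pi_t)\le\sum_{r>t}F_r$. Hence

$$V_t(\pi_t)\le M_t(\pi_t)+\eta_1+\dots+\eta_t,\tag{5}$$

$$z^*\le V_t(\pi_t)+W_t(\pi_t)\le z+U\le z^*+U.\tag{6}$$

Enlarging a pool can only raise $\varphi_t$, so the cut $h$ added to pool $t$ satisfies

$$h(\pi_t)\ge M_t(\pi_t)+\eta_t.\tag{7}$$

If $U>0$, some new proposal is therefore more profitable than the old ones in its pool. If $U=0$, then by (5) none is, and by (6) $z=z^*$. The procedure stops at the first cycle with $U=0$.

Proposals need not be extreme points of $C_t$, and counting bases stage by stage yields only a doubly exponential bound. Counting faces does better.

THEOREM 1: *In every cycle with $U>0$ there is a $t$ such that the face of $C_t$ maximizing $g+\pi_tP$ receives its first proposal. Consequently, if (1) has $\nu$ variables in all, there are at most $2^\nu$ cycles.*

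*Proof.* Take the least $t$ with $\eta_t>0$. By (5) and (7), $h(\pi_t)=V_t(\pi_t)>M_t(\pi_t)$, which is the first assertion. If the first $t$ stages have $\nu_t$ variables, then $C_t$ is a linear image of a polytope with at most $2^{\nu_t}$ nonempty faces, and has no more than that itself. Finally, $1+\sum_{t<T}2^{\nu_t}\le2^\nu$. ∎

## ONE CONNECTING ROW

SUPPOSE now that each $\pi_t$ is a scalar. The stages may be of any size. We assume a bound on the prices. Such a bound is enforced, for instance, by the usual penalized surplus and shortage columns in each connecting row.

THEOREM 2: *Let (1) have rational data of total length $\ell$ and one connecting row between neighboring stages. If all prices that occur have absolute value at most $R\ge1$, the procedure stops within $O(T^3(\ell+\log R)^2)$ cycles, however ties are broken.*

*Proof.* We count separately the cycles in which $U$ is very small and the others.

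The convex function $V_t+W_t-z^*$ is nonnegative and is a maximum of affine functions with coefficients of $O(\ell)$ digits. So there is a $\rho_0=2^{-O(\ell)}$ such that its value at any breakpoint is either $0$ or at least $\rho_0$. At most two breakpoints have value $0$, and every breakpoint of $V_t$ is a breakpoint of the sum. If $U<\rho_0$, then by (6) $\pi_t$ lies in a fixed interval containing at most two breakpoints of $V_t$. The prices in that interval select at most five faces of $C_t$. By Theorem 1, at most $5T$ cycles have $0<U<\rho_0$.

Always $U\le2^{O(\ell)}R$. To each cycle with $U\ge\rho_0$ assign the power of two $\rho$ with $\rho/2<U\le\rho$, and a stage $t$ with $\eta_t>\rho/(2T)$. There are $O(T(\ell+\log R))$ pairs $(\rho,t)$. Fix one.

Let $h^*$ be the cut at stage $t$ defined by an optimal solution of (1). Then $h^*\le V_t$ and $z^*-h^*\le W_t$. By (6), in each cycle under consideration,

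$$0\le V_t(\pi_t)-h^*(\pi_t)\le\rho.$$

For such a cycle $a$, let $p_a$ be its price $\pi_t$ and let $f_a$ be its new cut minus $h^*$. Using (5) and (7) we obtain

$$|f_a(p_a)|\le\rho,\qquad f_a(p_b)\le\rho\ \ (\text{all }a,b),\qquad f_a(p_b)\le f_b(p_b)-\frac{\rho}{2T}\ \ (a<b).\tag{8}$$

Divide $[-\rho,\rho]$ into $8T$ equal intervals. Sort the cycles into $16T$ classes according to the interval containing $f_a(p_a)$ and the sign of the slope $\sigma_a$ of $f_a$. By symmetry it is enough to consider a class with $\sigma_a\ge0$. Number its members $1,2,\dots$ in order of time. By (8),

$$\sigma_a(p_a-p_{a+1})\ge\frac{\rho}{4T},\qquad\sigma_a(p_1-p_a)\le2\rho.$$

Thus the prices decrease, and

$$p_1-p_{a+1}\ge\Big(1+\frac1{8T}\Big)(p_1-p_a).$$

Since $\sigma_1\le2^{O(\ell)}$, we have $p_1-p_2\ge2^{-O(\ell)}$, while $p_1-p_a\le2R$. The class therefore has $O(T(\ell+\log R))$ members. Multiplying the three counts proves the theorem. ∎

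## THREE CONNECTING ROWS

THEOREM 3: *There is an absolute constant $K$ with the following property. For each $n\ge1$ there is a program (1) with $3n+4$ stages, three connecting rows between neighbors, and coefficients of $O(n)$ binary digits, in which every $L_t$ is a unit simplex in at most $K$ variables. One activity in each stage is idle, having no input, output, or profit. If the procedure starts from the idle solution, then however ties are broken, the value after $k$ cycles satisfies*

$$|z-k|\le0.01\qquad(k=0,1,\dots,2^n).$$

Together with Theorem 1 this gives the order $2^{\Theta(T)}$ for stages of at most $K$ variables. The proof occupies the rest of this section. We use the constants

$$N=2^n,\quad N'=\tfrac12(N-1),\quad\kappa=8N,\quad S=4^{n+1},\quad H=100NS,\quad\Omega=10N^2H,$$

$$\epsilon=2^{-14}N^{-6},\quad\epsilon_j=(n+1-j)\epsilon,\quad\Delta=40N^4\epsilon,\quad E=(n+2)\Delta.$$

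Since $n+2\le2N$, we have $(n+2)E\le0.01$. Subscripts $x,p,q,u$ on a cut denote its slopes, and $a_+=\max(a,0)$.

### Specifying a Stage by Its Prices

In view of (4), we describe a stage as *receiving* a state $s\in\mathbf R^3$, making a choice, paying a nonnegative charge, and *sending* a state $s''$. It minimizes the charge plus the maximum of its cuts at $s''$. Let $F^\circ(s,s'')$ be the charge, taken as $+\infty$ for inadmissible pairs. Below, $F^\circ$ is always given by a linear program of fixed size, and every $s$ admits some $s''$. Put

$$F(s,s')=\min_{s''}\,[F^\circ(s,s'')+\Omega\|s'-s''\|_1].$$

This is finite and nonnegative. By duality it is the maximum of a bounded number of affine functions with coefficients of $O(n)$ digits, among which we may include $0$. Take one activity for each of these functions, and let $L_t$ be the unit simplex. Then $F$ has the form (3), and the idle solution places the zero cut in every pool.

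As long as all slopes of cuts are less than $\Omega$ in absolute value, using $F^\circ$ in place of $F$ changes neither the function (4) nor its minimizers. The slope bounds (11) and (14) below, with $|h_q|\le H$, guarantee this throughout the cycles considered. We may therefore argue with $F^\circ$.

### Folding

Let $d_i=N/2^{i+1}$ for $i=1,\dots,n$. *Fold $i$ with rate $\zeta>0$* receives $(u,p,q)$, chooses $w\ge|u|$, pays $2\zeta\kappa d_iw$, and sends

$$(w-d_i,\ p,\ q+2\kappa d_iw).$$

LEMMA 1: *Let folds $1,\dots,n$ with rate $\zeta$ follow one another. Suppose every cut supplied to fold $n$ has $h_u=0$ and $h_q>-\zeta$. Then at every state the only optimal choice of each fold is $w=|u|$.*

*Proof.* We show by downward induction on $i$ that the cuts supplied to fold $i$ satisfy

$$h_q>-\zeta,\qquad|h_u|\le2\kappa(\zeta+h_q)\sum_{l>i}d_l.\tag{9}$$

The zero cut does. For any cut satisfying (9), the charge plus the cut has slope $D_h=2\kappa d_i(\zeta+h_q)+h_u$ in $w$. Since $d_i>\sum_{l>i}d_l$,

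$$0<D_h\le2\kappa(\zeta+h_q)\sum_{l\ge i}d_l.\tag{10}$$

Hence $w=|u|$. The gradient of a returned cut is a convex combination of vectors $(\theta D_h,h_p,h_q)$ with $|\theta|\le1$, so it satisfies (9) for $i-1$. ∎

The proof also shows that the folds do not enlarge the range of $h_p$ or $h_q$, and that

$$|h_u|\le8N^2(\zeta+h_q).\tag{11}$$

If the first coordinate received is $p-N'$, the $n$ folds together pay $\zeta Q(p)$ and add $Q(p)$ to the third coordinate, where

$$Q(p)=2\kappa\sum_{i=1}^n d_i|u_{i-1}|,\qquad u_0=p-N',\quad u_i=|u_{i-1}|-d_i.$$

Summing the identities $u_{i-1}^2=u_i^2+2d_i|u_{i-1}|-d_i^2$ gives $Q=\kappa(u_0^2-u_n^2+\sum d_i^2)$. For an integer $p=k$ with $0\le k<N$, each $u_{i-1}$ is half an odd integer with $|u_{i-1}|<2d_i$, and so $u_n=0$. It follows that for $|p-k|\le\frac12$ we have $u_n=\pm(p-k)$, and $Q$ coincides there with the affine function

$$Q_k(p)=\kappa\Big[(p-N')^2-(p-k)^2+\sum d_i^2\Big].$$

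The slope of $Q_k$ is at most $8N^2$ in absolute value, and $|Q_k|\le8N^3$ on $[0,N]$. Moreover

$$Q(p)-Q_l(p)\ge\kappa/2=4N\qquad(|p-k|\le\tfrac14,\ \ l\ne k).\tag{12}$$

Call a stage *forced* if its choice at each state does not depend on its cuts. For a succession of forced stages, let $\Psi(s)$ be their total charge plus the maximum of the cuts held by the last of them, evaluated at the state it sends. *The cut returned by the first stage of the succession supports $\Psi$ at the state received.* This follows by induction from the last stage upward. All old cuts lie below the corresponding $\Psi$, which is nonnegative and only increases with time, and the newest cut attains it at the state visited in the descent.

### The Program

The stages, in the order in which prices reach them, are as follows.

(a) The *head* chooses $x\in[0,N]$, pays $x$, and sends $(x-N',x,0)$.

(b) Next come $n$ folds with rate $\epsilon_0$.

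(c) One stage receives $(u,p,q)$ and sends $(p,p,q)$, at no charge.

(d) *Levels* $j=1,\dots,n$ follow. With $\delta_j=2^{j-1}$, level $j$ receives $(x,p,q)$, chooses $0\le v\le y\le4\delta_j$, and sends $(x+y,\ p,\ q-y+v)$. It pays

$$G_j(y)+\epsilon_jv,\qquad G_j(y)=4^j\max(y,\ 3y-3\delta_j).$$

(e) One stage receives $(x,p,q)$ and sends $(p-N',x,-q)$, at no charge.

(f) Next come $n$ folds with rate $\epsilon$.

(g) The last stage receives $(u,x,r)$ and pays $S(N-x)_++H(r-\frac12)_+$.

Let $\Pi_j$ be the set of cuts held by level $j$, and $\Pi_0$ the set held by stage (c). Lemma 1 applies to (f). Hence each cut entering $\Pi_n$ supports

$$S(N-x)_++H\big(Q(p)-q-\tfrac12\big)_++\epsilon Q(p)\tag{13}$$

at the state sent by level $n$.

We need two facts about the cut returned by a level. Let the level receive $s$, make an optimal choice $(y,v)$, and send $s'$. Let $\xi$ be the gradient of any cut supporting its value function $\varphi$ at $s$.

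(A) *The vector $\xi$ is a convex combination of gradients of cuts in $\Pi_j$ that are maximal at $s'$.* Indeed, keeping the choice fixed while varying $s$ shows that $\xi$ is a subgradient of $\max\Pi_j$ at $s'$.

(B) *The pair $(y,v)$ minimizes $G_j(y)+\epsilon_jv+\xi_xy+\xi_q(v-y)$ over all admissible choices.* This follows by varying the choice and $s$ together so that $s'$ stays fixed.

In the cycles considered, $p$ will be within $\frac14$ of one of the integers $0,\dots,N-1$. By (13) and (A), all cuts in $\Pi_0,\dots,\Pi_n$ then satisfy

$$-S\le h_x\le0,\qquad-H\le h_q\le0,\qquad|h_p|\le8N^2(\epsilon+|h_q|).\tag{14}$$

### The Behavior of One Level

Number the cycles $k=0,1,\dots,N-1$. We shall see that in cycle $k$ stage (c) sends $(p,p,Q(p))$ with $|p-k|\le\frac14$ and $0\le p\le N$. Assume this for the present subsection, and put $r=Q(p)-q$. Each level increases $r$ by $y-v\ge0$. All states that the levels can reach have $0\le r<4N$ and lie in the box

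$$D:\qquad0\le x\le5N,\quad0\le p\le N,\quad|q|\le9N^3.$$

A *working cut* for $\Pi_j$, with *threshold* $a\in[0,N]$, is a cut such that, for $\beta=4^{j+1}$ or $\beta=3\cdot4^{j+1}$,

$$h_q\ge-\epsilon_{j+1},\qquad|h-\beta(a-x)|\le E_j:=(n+1-j)\Delta\quad\text{on }D.$$

If a set contains no working cut, its largest threshold is taken to be $0$.

A *jammed cut of cycle $l$* is a cut such that

$$\big|h-H\big(Q_l(p)-q-\tfrac12\big)\big|\le9NS\quad\text{on }D.$$

At the states reachable in cycle $k$, the following hold.

- Jammed cuts of earlier cycles are negative, by (12). They are therefore dominated by the zero cut.
- A jammed cut of cycle $k$ is negative where $r\le\frac18$.
- Where $r\ge\frac34$, a jammed cut of cycle $k$ is at least $16NS$ and exceeds all working cuts.

LEMMA 2: *In cycle $k$ let level $j$ receive a reachable state $s=(x,p,q)$ with $r\le\frac18$. Let $\Pi_j$ consist of the zero cut, working cuts with largest threshold $a$, and jammed cuts of cycles up to $k$. Suppose $y^*=(a-x)_+\le3\delta_j$.*

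*(i) Every optimal choice has $|y-y^*|\le E$. If no jammed cut of cycle $k$ is present, it also has $v=0$.*

*(ii) If $y^*$ is within $\frac14$ of $\delta_j$, the cut returned is a working cut for $\Pi_{j-1}$ with threshold $a$. If $y^*$ is within $\frac14$ of $2\delta_j$, it is a working cut with threshold $a-\delta_j$.*

*Proof.* Let $\Gamma(y)$ be $G_j(y)$ plus the maximum of $0$ and the functions $\beta(a'-x-y)$ associated with the working cuts. The slope of $G_j$ lies between $4^j$ and $3\cdot4^j$, and $\beta\ge4^{j+1}$. Hence

$$\Gamma(y)\ge G_j(y^*)+4|y-y^*|,$$

with equality at $y^*$. The true objective at $(y,v)$ is at least $\Gamma(y)-E_j$. At $y=v=y^*$ all jammed cuts are negative, so the true objective is at most $G_j(y^*)+E_j+3\delta_j\epsilon_j$. This gives $|y-y^*|\le E$ and

$$|\varphi(s)-G_j(y^*)|\le E_j+3\delta_j\epsilon_j.\tag{15}$$

At any choice with $v>0$ where all jammed cuts are negative, a small decrease of $v$ lowers the objective, because $\epsilon_j>\epsilon_{j+1}$. This proves the rest of (i). It also shows that $v=y>0$ is never optimal.

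In case (ii), an optimal $y$ lies strictly between $0$ and $4\delta_j$, and strictly on the same side of the kink $\frac32\delta_j$ as $y^*$. Also $v<y$. By (B) and (14),

$$-\epsilon_j\le\xi_q\le0,\qquad\xi_x=-G_j'(y^*)+\xi_q,\qquad|\xi_p|\le8N^2(\epsilon+\epsilon_j).$$

Now $G_j(y^*)$ equals $4^j(a-x)$ in the first case and $3\cdot4^j(a-\delta_j-x)$ in the second. By (15) and the slope bounds, the returned cut differs on $D$ from this affine function by at most

$$E_j+\epsilon_j(3\delta_j+5N+18N^3)+8N^3(\epsilon+\epsilon_j)\le E_j+36nN^3\epsilon\le E_{j-1}.\qquad∎$$

### The Course of a Cycle

We prove by induction that after $k$ cycles, $0\le k\le N$, the following statements hold.

(I) Each $\Pi_j$ consists of the zero cut, working cuts, and, if $j\ge1$, jammed cuts of earlier cycles. Its largest threshold is $2^j\lceil k/2^j\rceil$.

(II) Besides the zero cut, the head holds $k$ cuts. As functions of its choice $x\in[0,N]$, they are within $E$ of $\beta_a(a-x)$ for $a=1,\dots,k$, where $\beta_a\in\{4,12\}$.

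Both are true for $k=0$. By (II), the objective of the head is within $E$ of a function that has value $k$ at $x=k$, slope at most $-3$ to the left, and slope $1$ to the right. Therefore

$$|z-k|\le E,\qquad|x-k|\le2E\tag{16}$$

for every optimal $x$. The first inequality is the assertion of Theorem 3, so it remains only to carry (I) and (II) through cycle $k<N$.

For $k>0$ let $i$ be the least integer such that $2^i$ does not divide $k$; then $i\le n$. For $k=0$ put $i=n+1$.

*Descent.* Since $\Pi_0$ has only held the zero cut and working cuts, the cuts returned by stage (c) have $h_u=0$ and $h_q\ge-\epsilon_1>-\epsilon_0$. Lemma 1 applies to (b). By (16), stage (c) sends $(p,p,Q(p))$ with $|p-k|\le2E$, as was assumed above.

Each level $j<i$ has largest threshold $k$. By Lemma 2(i), applied to these levels in turn, each chooses $v=0$ and $y\le3E$. The states received and sent by these levels, and the state received by level $i$ if $k>0$, thus satisfy

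$$|x-k|\le0.03,\qquad r\le0.03.\tag{17}$$

If $k>0$, level $i$ has largest threshold $k+\delta_i$. It chooses $v=0$ and $y\ge\frac34$. From there on $r\ge\frac34$, whatever the later levels choose.

*Ascent through level $i$.* If $k=0$, then by (13) and (17) the cut entering $\Pi_n$ is $S(N-x)+\epsilon Q_0(p)$. This is a working cut with threshold $N$.

If $k>0$, the cut entering $\Pi_n$ is

$$H\big(Q_k(p)-q-\tfrac12\big)+\theta S(N-x)+\epsilon Q_k(p)\tag{18}$$

for some $\theta\in[0,1]$. This is a jammed cut of cycle $k$, and it remains one if lowered by a constant of at most $4NS$. At a level $j>i$ every choice has $r\ge\frac34$, so the new jammed cut is the only maximal cut. By (A) the level returns the same cut plus a constant. That constant is

$$\min\,[G_j(y)+\epsilon_jv+h_xy+h_q(v-y)],$$

which by (14) lies between $-4\delta_jS$ and $0$. Since $\sum4\delta_j<4N$, each of $\Pi_n,\dots,\Pi_i$ receives a jammed cut. Their thresholds are unchanged, as (I) requires, because $2^j$ does not divide $k$ for $j\ge i$. By (17) and Lemma 2(ii), level $i$ returns a working cut with threshold $k+\delta_i$.

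In both cases, then, $\Pi_{i-1}$ receives a working cut with threshold $k+2^{i-1}$.

*Ascent above level $i$.* Suppose level $j<i$ has just received a working cut with threshold $k+2^j=k+2\delta_j$. By (17) and Lemma 2(ii), it returns a working cut with threshold $k+2^{j-1}$. Thus every $\Pi_j$ with $j<i$ acquires the threshold $k+2^j=2^j\lceil(k+1)/2^j\rceil$. This proves (I) for $k+1$.

Let $h$ be the new cut in $\Pi_0$, whose threshold is $k+1$. At the state sent by stage (c), $h>3$ while the older cuts are less than $1$. The stages (b) and (c) are forced, so the new cut of the head, as a function of $x$, supports

$$\epsilon_0Q(x)+\max_{h'\in\Pi_0}h'(x,x,Q(x)).$$

Near the head's choice this function is affine. The new cut is therefore $\epsilon_0Q_k(x)+h(x,x,Q_k(x))$. On $[0,N]$ it is within $8N^3\epsilon_0+E_0\le E$ of $\beta(k+1-x)$, with $\beta=4$ or $12$. This proves (II) for $k+1$. By (16) the value $z$ has increased, so the procedure does not stop at this cycle. Theorem 3 is proved. ∎

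### Two Connecting Rows

The prices in the first $2^n$ cycles of the example are at most $2^{O(n)}$, so it is the number of rows, and not the size of the prices, that separates Theorem 3 from Theorem 2. The example uses one price for the installments and two for the jammed cuts. We do not know whether two prices in all permit exponentially many cycles.
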